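# When Does Tiling Mislead BIC? An Arithmetic Criterion for Periodic Ising Textures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Seymour and Ji's BIC for Markov random fields uses a likelihood whose boundary condition is made by tiling the plane with the observed $n\times n$ image. We determine when this device is harmless for the lag-$p$ Ising model, whose pure phases below the critical temperature are noisy copies of the $p$-periodic binary patterns. Suppose the candidates include this one-parameter model and a model containing an explicit three-parameter extension of it. Then, at every temperature below the critical one and almost surely for all large $n$, BIC selects the true model if and only if $(n,n)$ and $(n,-n)$ are both periods of the pattern. The same holds for the exact Bayes rule. For all other large $n$, the larger model wins by a power of $n$.

KEY WORDS AND PHRASES: BIC, Gibbs random fields, texture, boundary conditions, phase transition, interfaces.

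AMS CLASSIFICATION: primary 62M40; secondary 62F15, 82B20.

## 1 Introduction

The likelihood of a Markov random field on a finite window involves pixels outside the window. For consistent estimation it does not matter how these are filled in, even under phase transition (Gidas, 1988; Comets, 1992), although edge effects can bias an estimator at the order of its standard error (Guyon, 1982). Seymour and Ji (1996) fill them in by repeating the image periodically. Under a high-temperature uniqueness condition, they derive the criterion of Schwarz (1978) for the resulting likelihood. The consistency theorems of Ji and Seymour (1996) and Csiszár and Talata (2006) allow phase transition, but concern the pseudo-likelihood. Stoehr (2017) surveys the area.

Several of the textures displayed by Seymour and Ji are low-temperature "wall papers." A wall paper has a period of its own, and tiling imposes a second one. We ask how the two must be related for model selection to work. This question does not seem to have been considered.

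We answer it for the lag-$p$ Ising model, for every periodic binary pattern and throughout the coexistence region. What matters is whether the *diagonals* of the window are periods. If they are not, tiling forces interfaces into the fitted model. These fluctuate independently and open gaps which the data do not have, and superfluous parameters are rewarded for closing the gaps.

The main difficulty is that an interface may run along a random boundary, to which it might stick. Random boundary conditions have been studied for independent boundary spins at very low temperature (van Enter, Netočný and Schaap, 2005). We instead compare the tiled boundary with an Ising model carrying the disorder lines of Kadanoff and Ceva (1971), and then use a theorem of Coquille and Velenik (2012).

Section 2 states the results, Section 3 the supporting lemmas, and Section 4 some examples. The proofs are in Section 5.

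## 2 Set-up and Main Results

### 2.1 The Tiled Likelihood and Periodic Textures

Pixels take the values $\pm1$, and lattice distances are in the maximum norm. Fix a range $R$. A parameter $\varphi=(h,(\beta_j))\in\mathbb R^K$ consists of an external field and one coupling for each pair of lags $\pm j$ with $0<|j|\le R$.

Let $\Lambda_n=(-n/2,n/2]^2\cap\mathbb Z^2$. For a configuration $y$ on $\Lambda_n$ and $\eta$ outside, let $T_n(y,\eta)\in\mathbb R^K$ list the total spin in $\Lambda_n$ and, for each $\pm j$, the sum of spin products over the bonds $\{i,i+j\}$ meeting $\Lambda_n$. Put
$$\gamma_n^\varphi(y\mid\eta)=\exp\{\varphi\cdot T_n(y,\eta)\}/Z_n(\varphi,\eta).$$
Let $\tilde X$ be the extension of the data $X_{\Lambda_n}$ with periods $ne_1$ and $ne_2$. The *tiled log-likelihood* is
$$\ell_n(\varphi)=\log\gamma_n^\varphi(X_{\Lambda_n}\mid\tilde X).\tag{2.1}$$

The candidates are finitely many distinct linear subspaces $\Theta_m\subset\mathbb R^K$, of dimensions $k_m$. Each has a weight $\alpha_m>0$ and a prior $\pi_m$ with a positive continuous density on $\Theta_m$. BIC and the Bayes rule maximize, respectively,
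$$Q_m=\sup_{\Theta_m}\ell_n-k_m\log n,\qquad B_m=\log\Big(\alpha_m\int e^{\ell_n}\,d\pi_m\Big).$$

Fix $p\le R$. The *lag-$p$ Ising model* $\Theta_*$ is the line on which $\beta_{pe_1}=\beta_{pe_2}=\beta$ and all other coordinates vanish. Throughout, $\theta\in\Theta_*$ has
$$\beta>\beta_c=\tfrac12\log(1+\sqrt2).$$
Under $\theta$, the $p^2$ cosets of $p\mathbb Z^2$ carry non-interacting nearest-neighbor Ising models. Write $\mu^\pm$ for the two pure phases of such a model and $\pm m^*$ for their magnetizations.

A *pattern* is a function $s:\mathbb Z^2\to\{\pm1\}$ with periods $pe_1$ and $pe_2$. Let $P_s$ make the cosets independent, with law $\mu^{s(a)}$ on the coset of $a$. This is a pure phase for $\theta$, and $E_sX_i=m^*s(i)$. We write $P_+$ when $s\equiv1$.

Call $n$ *compatible* with $s$ if $(n,n)$ and $(n,-n)$ are both periods of $s$. The compatible $n$ are the multiples of a divisor $d(s)$ of $p$.

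For $p\ge2$, let $\Theta_\dagger$ be the three-dimensional space spanned by $\Theta_*$, the external field, and the coupling vector
$$\beta_j=(p-|j_1|)_+\,(p-|j_2|)_+,\qquad j\ne0.$$

### 2.2 Main Results

**Theorem 1** *Let $\beta>\beta_c$, let $s$ be any pattern, and let $\Theta_*$ be one of the candidates. Then $P_s$-a.s. the following hold for all large $n$.*

(i) *If $n$ is compatible with $s$, both BIC and the Bayes rule select $\Theta_*$.*

(ii) *If $n$ is not compatible with $s$, every candidate $\Theta_m\supseteq\Theta_\dagger$ satisfies*
$$Q_m-Q_*\ge n^{1/200},\qquad B_m-B_*\ge n^{1/200}.$$

So when some candidate contains $\Theta_\dagger$, the window sizes giving the right answer are eventually exactly the multiples of $d(s)$. No penalty of polylogarithmic size repairs the others. We have not optimized the exponent.

All translates of $s$ have the same $d(s)$. The theorem therefore also holds for the stationary ergodic field obtained by shifting $P_s$ at random.

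The failure is due to the tiling, as the next result shows.

**Theorem 2** *In the setting of Theorem 1, replace $\tilde X$ in (2.1) by the true values of $X$ in a frame of width $R$ around $\Lambda_n$. Then $P_s$-a.s. both rules select $\Theta_*$ for all large $n$.*

## 3 The Likelihood near the True Parameter

The constants $c,C>0$ may change from line to line, but never depend on $n$ or on a boundary condition. We write $\gamma_n=\gamma_n^\theta$, and $Y$ for a sample from $\gamma_n(\cdot\mid\eta)$. Put $q=\lfloor n/p\rfloor$ and $L=\lceil\log^2n\rceil$, and let $w$ be an even integer with $w\sim n^{1/40}$.

### 3.1 Curvature and Fluctuations

**Lemma 1** *For every boundary condition and all large $n$, the score $g_n=\nabla\ell_n(\theta)$ satisfies*
$$\ell_n(\theta+t)-\ell_n(\theta)\le g_n\cdot t-cn^2\min(\|t\|,\|t\|^2),\qquad t\in\mathbb R^K.$$

For a local function $f$, let $f_i$ be its translate to $i$, and let $\bar f(s)$ be the average of $E_sf_i$ over $i\in[0,p)^2$. Translating $s$ does not change $\bar f(s)$.

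**Lemma 2** *$P_s$-a.s., $\sum_{i\in\Lambda_n}f_i(X)=n^2\bar f(s)+o(n\sqrt{\log n})$.*

### 3.2 The Phase Field

After rescaling by $p$, the part of a coset inside $\Lambda_n$ is a rectangle $\Delta$ with side lengths $q$ or $q+1$. Its outside neighbors form four segments, which we call its *sides*. Under $\gamma_n(\cdot\mid\eta)$ the rectangles are independent, and each depends on $\eta$ only through its sides.

In one rectangle, draw the dual bond across every bond that meets $\Delta$ and joins unequal spins. The connected components are the *contours*. A *rim face* is a face with corners both in and outside $\Delta$. A contour is *attached* if it contains a rim face.

Unattached contours are closed, so they can be erased by reversing the spins they enclose. Doing this in every rectangle turns $Y$ into a configuration $\zeta$, the *phase field*. Let $N$ be the set of sites of the rectangles that are corners of rim faces or of faces on attached contours. Both $\zeta$ and $N$ are functions of $Y$ alone.

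**Lemma 3** *For every $\eta$, $Y$ can be coupled with a field $\xi\sim P_+$, independent of $\zeta$, so that $\mathcal D=N\cup\{i\in\Lambda_n:Y_i\ne\zeta_i\xi_i\}$ satisfies*
$$E|\mathcal D|\le Cn,\qquad P(|\mathcal D|>Cnu^2)\le Cn^2e^{-cu}+e^{-n}\quad(u\ge1).$$

Under tiling, the four sides for the coset of $a$ are copied from cosets with signs
$$s(a-ne_1),\quad s(a-ne_2),\quad s(a+ne_1),\quad s(a+ne_2).\tag{3.1}$$
Call these the *signs of the sides*. They are unanimous for every $a$ exactly when $n$ is compatible.

**Lemma 4** *$P_s$-a.s., for all large compatible $n$, the $\gamma_n(\cdot\mid\tilde X)$-expectation of $\#\{i:\zeta_i\ne s(i+ne_1)\}$ is at most $Cn$. With the true boundary, the same holds for $\#\{i:\zeta_i\neq s(i)\}$ and all large $n$.*

A *block* is a translate of $[0,p)^2\cap\mathbb Z^2$ contained in $\Lambda_n$. It has one site in each coset, so every translate of $s$ has the same sum $M$ over every block. Define
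$$G(\zeta)=\sum_{\text{blocks }b}\Big(\sum_{i\in b}\zeta_i-M\Big)^2 .$$
The key estimate is that the gaps between interfaces have area much larger than $n$.

**Lemma 5** *$P_s$-a.s., for all large incompatible $n$,*
$$\gamma_n\big(G(\zeta)\le qw/32\mid\tilde X\big)\le e^{-\sqrt n}.$$

The gaps are detected by the statistic
$$V(y)=\sum_{\text{blocks }b}\Big\{\Big(\sum_{i\in b}y_i-Mm^*\Big)^2-p^2(1-m^{*2})\Big\}.$$
Each term has mean zero under $P_s$. Expanding the square gives a fixed $v\in\Theta_\dagger$ and constants $c_n$ such that, uniformly in $y$ and $\eta$,
$$V(y)=v\cdot T_n(y,\eta)+c_n+O(n).\tag{3.2}$$

**Lemma 6** *For every $\eta$, $E\exp\{-2V(Y)/(nL)\}\le C$.*

## 4 Examples

| pattern | $p$ | $d(s)$ |
|---|---|---|
| constant | any | 1 |
| checkerboard | 2 | 1 |
| stripes of width 1 | 2 | 2 |
| diagonal stripes of width 2 | 4 | 2 |
| checkerboard of $b\times b$ squares | $2b$ | $b$ |
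| one dot per $p\times p$ cell | $p\ge2$ | $p$ |

**Table 1** The compatible window sizes are the multiples of $d(s)$.

For the checkerboard and odd $n$, tiling drives the fitted model into the phase opposite to that of the data, yet selection is consistent. For stripes of width 1, part (ii) applies to every large odd $n$, that is, to every large window symmetric about the origin.

The criterion depends on the interaction as well as the picture. Stripes and checkerboards also arise from nearest-neighbor couplings $\pm\beta$, as in Figures 4c and 4e of Seymour and Ji. There the field is $s$ times a single Ising ferromagnet. Lemma 3 with $p=1$ gives $Y=s\zeta\xi$ outside a set of expected size $O(n)$. Pair statistics do not see $\zeta$ away from $N$, and $\sum_is(i)\zeta_i=O(|N|)$ because $s$ alternates. The proof of Lemma 2 applies unchanged, so $g_n=o(n\sqrt{\log n})$. By Lemma 1, BIC then does not overfit, whatever the parity of $n$.

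## 5 Proofs

**Known facts.** We use the standard monotonicity and Markov properties of the Ising and random-cluster models (Grimmett, 2006). Let $\Phi$ be the random-cluster measure on $\mathbb Z^2$ associated with $\beta$. Coloring its infinite cluster $+$, and its finite clusters by fair coins, gives $\mu^+$. A dual bond is open if it crosses a closed bond. The dual bonds form a subcritical random-cluster model, and contours consist of open dual bonds.

**(F1)** For a set $A$ of faces, let $E_A$ be the event that every dual cluster contains an even number of them. Then $\Phi(E_A)$ is the Ising correlation of $A$ at the dual temperature. For $A=\{x,y\}$ it is within constant factors of $|x-y|^{-1/2}e^{-\tau(x-y)}$, where $\tau$ is a norm (Campanino, Ioffe and Velenik, 2003). For $|A|=4$ it is at most the sum, over the three pairings, of the products of two-point functions (Lebowitz, 1974).

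**(F2)** The volume of a dual cluster has an exponential tail (Hutchcroft, 2020). Hence so do the diameters of contours and of finite clusters.

**(F3)** Let $D$ be an event of positive probability determined by a finite bond set $U$. On the bonds at distance at least $u$ from $U$, the laws $\Phi(\cdot\mid D)$ and $\Phi$ differ by at most $C|U|e^{-cu}$ in total variation (Alexander, 1998, applied to the dual).

**(F4)** Consider the Ising model in a box of radius $\rho$, with any boundary condition. Its restriction to the concentric box of radius $\rho^{1/8}$ is within $C\rho^{-1/3}$ in total variation of a mixture of $\mu^+$ and $\mu^-$. This is the main theorem of Coquille and Velenik (2012), with their $\xi=1/8$ and $\delta=1/3$.

**Consequences.** Apply (F3) and (F2) to the event that the cluster of $i$ reaches halfway to the boundary of a wired box centered at $i$. With monotonicity, this gives, for any region $H$ with plus boundary condition,
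$$0\le E_H^+\sigma_i-m^*\le Ce^{-c\,\mathrm{dist}(i,H^c)}.\tag{5.1}$$
By monotonicity again, $|E\sigma_i|\le m^*+Ce^{-c\,\mathrm{dist}(i,H^c)}$ under every boundary condition.

Next, let $H_1,\dots,H_k$ be at mutual distances at least $u$. Under $\mu^\pm$ or $P_s$,
$$\big\|\text{joint law on }H_1,\dots,H_k-\text{product of the marginals}\big\|\le Ce^{-cu}\textstyle\sum_j|H_j|.\tag{5.2}$$
To see this for $\mu^+$, color $+$ every site whose cluster reaches distance $u/4$ from it. By (F2), this alters a given spin with probability at most $Ce^{-cu}$. The new spins on $H_j$ depend only on bonds and coins within $u/4$ of $H_j$, so (F3) can be applied to one set at a time.

If $f_j$ depends only on $H_j$ and $|f_j|\le b$, Hoeffding's inequality now gives
$$P\Big(\Big|\sum_j(f_j-Ef_j)\Big|>y\Big)\le2e^{-y^2/(2kb^2)}+Ce^{-cu}\textstyle\sum_j|H_j|.\tag{5.3}$$

Finally, let $\nu$ make the $4p^2$ sides independent, each distributed as a line segment in $\mu^+$ or $\mu^-$ according to its sign (3.1). *Trimming by $u$* means deleting $u$ sites from both ends of each side. The tiled sides are copies of the first and last rows and columns of the $p^2$ rectangles of data, each used once. Thus (5.2) gives the first statement below, and the second follows from the form of $\gamma_n$.

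**(T)** *After trimming by $u$, the law of the tiled sides is within $Cne^{-cu}$ of $\nu$. Changing the deleted spins changes any $\gamma_n$-probability by a factor of at most $e^{Cu}$.*

**Proof of Lemma 1.** Choose $cn^2$ sites at distance greater than $2R$ from each other and from $\Lambda_n^c$. Given all other spins, they are independent. So for $\|\varphi-\theta\|\le1$ and $a=(a_h,(a_j))\in\mathbb R^K$,
$$\mathrm{Var}_\varphi(a\cdot T_n)\ge c\sum_{i\text{ chosen}}E_\varphi\Big(a_h+\sum_{0<|j|\le R}a_jY_{i+j}\Big)^2\ge cn^2\|a\|^2 .$$
The last step holds because each configuration of the neighbors of $i$ has probability at least $c$, and the uniform average of the square is at least $\|a\|^2$. Since $-\nabla^2\ell_n$ is the covariance matrix of $T_n$, the claim follows for $\|t\|\le1$. Concavity extends it to $\|t\|>1$. ∎

**Proof of Lemma 2.** By (5.2), the second and fourth cumulants of the $f_i$ are summable. Hence $S(H)=\sum_{i\in H}(f_i-E_sf_i)$ satisfies $ES(H)^4\le C|H|^2$ for every finite $H$. The maximal inequality of Móricz (1976), applied to the increments over $\Lambda_n\setminus\Lambda_{n'}$, yields $E\max_{n\le2^k}S(\Lambda_n)^4\le C2^{4k}$. Therefore
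$$P\Big(\max_{n\le2^k}|S(\Lambda_n)|>\epsilon2^k\sqrt k\Big)\le C\epsilon^{-4}k^{-2},$$
which is summable. Also $\sum_{\Lambda_n}E_sf_i=n^2\bar f(s)+O(n)$. ∎

**Proof of Lemma 3.** It suffices to treat one rectangle. The contours of $\zeta Y$ are the erased ones. Given $\zeta$, they can be any closed contours that avoid the rim faces and the faces of attached contours. These faces form a connected set, so the constraint says exactly that $\zeta Y=1$ on $N$. Since the energy is additive over contours, $\zeta Y$ is conditionally an Ising model on $\Delta\setminus N$ with plus boundary condition.

Given $\zeta$, couple $\zeta Y$ monotonically with $\xi\sim\mu^+$. By (5.1),
$$P(Y_i\ne\zeta_i\xi_i\mid\zeta)\le Ce^{-c\,\mathrm{dist}(i,N)}.$$
Both claims will therefore follow from $Ee^{c|N|}\le e^{Cn}$.

Replacing $\eta$ by the plus boundary condition costs a factor $e^{Cn}$. The attached contours then lie in the dual clusters of the $O(n)$ rim faces, and the dual model has free boundary condition. Explore these clusters in turn. Given the earlier ones, each is dominated by a dual cluster under $\Phi$. The bound follows from (F2). ∎

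**Proof of Lemma 4.** Consider one rectangle inside a sample from $\mu^+$. The spin at $i$ is negative exactly when an odd number of contours of the whole sample enclose $i$. So if $\zeta_i=-1$, then $i$ is enclosed by a contour that either contains a rim face or encloses $\Delta$. By (F2), outside an event of probability $Cne^{-cw}$, all such contours have diameter less than $w$. In that case
$$\#\{i:\zeta_i=-1\}\le\sum_{\text{rim faces }b}\min(d_b,w)^2,$$
where $d_b$ is the diameter of the contour through $b$, or $0$ if there is none.

Each summand has bounded mean and depends only on spins within $w+1$ of $b$. Split the rim into $O(w)$ classes, each consisting of $O(n/w)$ faces at mutual distances at least $4w$. Applying (5.3) to each class with $y=n/w$ gives
$$\mu^+\big(\#\{i:\zeta_i=-1\}>Cn\big)\le e^{-cw}.$$
By Markov's inequality, the conditional probability of this event given the sides is at most $e^{-cw/2}$, except with probability $e^{-cw/2}$. The same holds for $\mu^-$ with signs reversed. Borel–Cantelli proves the claim for the true boundary.

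For compatible $n$, all four tiled sides of the coset of $a$ have sign $s(a+ne_1)$. By (T) and (5.2), after trimming by $L$ they can be coupled to agree with the sides of a true sample of that sign, except with probability $Cne^{-cL}$. This is summable. The deleted spins cost a factor $e^{CL}$, and $e^{CL-cw/2}\le n^{-2}$ for large $n$. ∎

**Proof of Lemma 5.** We construct an auxiliary measure $\lambda$ for which the sides are not walls, show that it dominates the law of the tiled sides at small cost, prove the estimate under $\lambda$, and transfer it.

*Step 1: The measure $\lambda$.* Under $\lambda$ the cosets are independent. A coset whose four sides have a common sign $\pm$ gets the law $\mu^\pm$.

For any other coset, attach outside $\Delta$, along each minus side, a rectangle of depth $n$ whose first line is that side. Let $\mathcal R$ be the union of these rectangles. The *seam* is the set of bonds joining $\mathcal R$ to the complement of $\mathcal R\cup\Delta$. Give the coset the law proportional to
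$$\exp\Big\{-2\beta\sum_{\{i,j\}\in\text{seam}}\sigma_i\sigma_j\Big\}\,\mu^+(d\sigma),$$
which reverses the couplings on the seam.

This law has the ordinary Ising conditional distributions in $\Delta$ and in every box not met by a seam bond. The odd-degree vertices of the dual of the seam are the corner faces of $\Delta$ at which sides of opposite signs meet. Call this set $A$. It has two or four elements.

*Step 2: Comparison with $\nu$.* Put $W=\lceil\sqrt n\rceil$. We claim that, on a space carrying $\lambda$, there is an event $D$ with
$$P(D)\ge\exp(-C\sqrt n\log n),\tag{5.4}$$
given which the sides trimmed by $5W$ have a law within $Cn^2e^{-cW}$ of $\nu$. It suffices to treat one coset. For a unanimous coset, (5.2) applies with no conditioning.

For a coset with a seam, the usual bond expansion gives the following description. Draw bonds from $\Phi(\cdot\mid E_A)$, where $E_A$ says exactly that no open circuit uses an odd number of seam bonds. Color so that the spin is reversed across open seam bonds and preserved across other open bonds. The infinite cluster is $+$ far away, and each finite cluster has a fair random overall sign. This holds in a large wired box and passes to the limit by (F2).

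Choose a pairing of $A$ that minimizes the sum of $\tau(x-y)$ over its pairs, and call the minimum $\tau_A$. By (F1), $\Phi(E_A)\le Ce^{-\tau_A}$. Let $U$ consist of the bonds meeting $\Delta$ that are at distance at least $W$ from the sides or within $3W$ of a corner. Let $D\subset E_A$ be the event that each chosen pair is joined by an open dual path crossing only bonds of $U$.

To bound $\Phi(D)$ from below, first join each point of $A$ to the face $2W$ further in along the diagonal. This costs at most a factor $e^{-CW}$. Along the straight segment between two paired inner faces, mark faces spaced about $\delta W$ apart. If $\delta$ is small, (F1) and (F2) show that consecutive marks $x,y$ are joined within distance $W/2$ of $x$ with probability at least $cW^{-1/2}e^{-\tau(x-y)}$. By the FKG inequality,
$$\Phi(D)\ge\exp\{-\tau_A-CW-C(n/W)\log n\}.$$
Dividing by $\Phi(E_A)$ proves (5.4).

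On $D$, the seam and the bonds crossed by the connecting paths add up, modulo 2, to the boundary of a finite set $\Sigma$ with $\Sigma\setminus\Delta=\mathcal R$. The paths cross only closed bonds. Hence reversing the spins on $\Sigma$ turns our coloring into the ordinary one. So, given $D$, the spins on each side equal its sign times the ordinary coloring of $\Phi(\cdot\mid D)$.

Let $O$ be the event that each site of the trimmed sides is surrounded, within distance $W/4$, by an open circuit joined to infinity by an open path that stays at distance at least $W/2$ from $U$. Glue crossings of rectangles whose sizes start at order $W$ and double as they lead away from $\Delta$. By (F2), this gives $\Phi(O)\ge1-Cne^{-cW}$.

The event $O$ depends only on bonds at distance at least $W/2$ from $U$. On $O$, these bonds also determine the law of the ordinary coloring of the trimmed sides. By (F3), that coloring under $\Phi(\cdot\mid D)$ is within $Cn^2e^{-cW}$ of $\mu^+$. The claim follows from (5.2).

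*Step 3: The estimate under $\lambda$.* Call the trimmed sides *typical* if, on every run of $2w+1$ consecutive sites, the majority spin is the sign of the side. Let $\mathcal B=\{G(\zeta)\le qw/32\}$. We show that
$$\lambda(\mathcal B,\ \text{sides typical})\le\exp(-cn^{11/20}).\tag{5.5}$$

Since $n$ is incompatible, some coset has adjacent sides of opposite signs $\epsilon$ and $-\epsilon$. Choose coordinates in that coset so that these sides lie on $\{z_1=0\}$ and $\{z_2=0\}$, respectively, with $\Delta$ in the positive quadrant. For $q/4\le r\le q/2$, consider the segment
$$S_r=\{(j,r-j):w\le j\le r-w\},$$
ordered by $j$.

Condition on all other cosets. Assign to $z\in S_r$ the block whose lower left site, in the original lattice, is $z$. That block contributes at least 1 to $G$ unless $\zeta_z$ equals a value $\psi_z$ determined by the conditioning. Call $z$ a *mismatch* if $\zeta_z\ne\psi_z$, and put $k=w/2$. On $\mathcal B$, at least $q/8$ segments have at most $k$ mismatches.

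*Mark* the first and last $w+1$ sites of each segment. Also mark all its sites within $k+1$ of one of its first $k+1$ sites with $\psi_z\ne\epsilon$. The marks are determined by the conditioning, and there are $O(nw^2)$ of them. Define the following local events.

- For a marked $z$ other than the last site of its segment, $\Gamma_z$ is the event that a contour runs from the face between $z$ and its successor to distance $w/2$.
- For $z=(0,r)$, take the majority spin of the $2w+1$ side sites centered at $z$. Then $\Gamma_z$ is the event that no path of that spin crosses $[0,3w]\times[r-2w,r-w]$ from left to right.
- For $z=(r,0)$, define $\Gamma_z$ symmetrically.

Suppose the sides are typical and $S_r$ has at most $k$ mismatches. We claim that one of the events belonging to $S_r$ occurs.

Assume that neither end event occurs. The crossing path at $(0,r)$ must hit one of the first $w+1$ sites of $S_r$. No contour cuts this path, so $\zeta=\epsilon$ at that site. Likewise $\zeta=-\epsilon$ at one of the last $w+1$ sites.

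If $\zeta$ is not constant on one of these two end pieces, it changes sign just after a marked site. Otherwise the last $2k+1$ sites have $\zeta=-\epsilon$, so at least $k+1$ sites have $\psi\ne\epsilon$. The first $k+1$ such sites cannot all be mismatches. Let $z'$ be the earliest of them with $\zeta_{z'}=-\epsilon$. Every earlier site with $\zeta=-\epsilon$ has $\psi=\epsilon$, and is thus a mismatch. Since the segment starts with $\zeta=\epsilon$, a sign change occurs within $k+1$ steps before $z'$.

In either case $\zeta$ changes sign between some marked $z$ and its successor. The face between them lies on an attached contour, which reaches the rim. So $\Gamma_z$ occurs, proving the claim.

Each $\Gamma_z$ depends only on spins within $3w$ of $z$, and $\mu^\pm(\Gamma_z)\le Ce^{-c\sqrt w}$. Indeed, (F2) bounds the probability of a long contour, of the absence of an open crossing, and of an open crossing that belongs to a finite cluster. A wrong majority is bounded by (5.3), applied to classes of spacing $\lceil\sqrt w\rceil$.

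Put $\rho=w^9$. The box of radius $\rho$ about $z$ avoids the seam, because $z$ is at distance at least $q/8-1$ from the corners. By (F4), $\Gamma_z$ has probability at most $Cw^{-3}$ given any configuration outside that box.

Split the sites $z$ into $J=(2\rho+2)^2$ residue classes. Within a class, the events are independent given the spins outside their boxes. If $I$ is the total number of events that occur, Hölder's inequality gives
$$Ee^{I/J}\le\exp(Cnw^2\cdot w^{-3}/J).$$
Hence $P(I\ge q/8)\le\exp(-cn/\rho^2)$. As $\rho^2\sim n^{9/20}$, this proves (5.5).

*Step 4: Transfer.* Let $\Xi$ be the set of typical trimmed configurations having some completion $\eta$ with $\gamma_n(\mathcal B\mid\eta)>e^{-\sqrt n}$. By (T), every completion of a member of $\Xi$ gives $\mathcal B$ probability at least $e^{-C\sqrt n}$. So (5.5) yields
$$\lambda(\Xi)\le\exp(C\sqrt n-cn^{11/20}).$$
By Step 2,
$$\nu(\Xi)\le\lambda(\Xi)/P(D)+Cn^2e^{-cW}\le e^{-c\sqrt n}$$
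for large $n$. Under $\nu$, the sides fail to be typical with probability at most $Cne^{-c\sqrt w}$. By (T), both bounds carry over to the tiled sides with a summable error. Borel–Cantelli completes the proof. ∎

**Proof of Lemma 6.** Group the blocks by their lower left sites into $L\times L$ squares. Discard the squares within $3L$ of $\Lambda_n^c$, which changes $V$ by $O(nL)$. Enlarge each remaining square concentrically to side $3L$. Split the squares into 16 classes so that the enlargements within a class are at distance at least $L$.

Fix a class and condition on the spins outside its enlargements. The contributions of its squares are then independent and bounded by $CL^2$. The $p^2$ spins of a block are conditionally independent, and by (5.1) their means are at most $m^*+Ce^{-cL}$ in absolute value. The variance of their sum is therefore at least $p^2(1-m^{*2})-Ce^{-cL}$. So every term of $V$ in the class has conditional mean at least $-Ce^{-cL}$.

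With $t=1/(nL)$, Hoeffding's lemma shows that the class sum $V'$ satisfies
$$Ee^{-32tV'}\le\exp\{Ctn^2e^{-cL}+Ct^2n^2L^2\}\le C.$$
Hölder's inequality over the 16 classes finishes the proof. ∎

**Proof of Theorem 1.** *Part (i).* Let $s'=s(\cdot+ne_1)$. By Lemmas 3 and 4, a sample $Y$ from $\gamma_n(\cdot\mid\tilde X)$ agrees with $s'\xi\sim P_{s'}$ outside a set of expected size $O(n)$. Each component of $T_n$ is, up to $O(n)$, a sum of translates of a local function $f$. Its mean under $\gamma_n(\cdot\mid\tilde X)$ is thus $n^2\bar f(s')+O(n)=n^2\bar f(s)+O(n)$. Lemma 2 now gives
$$g_n=o(n\sqrt{\log n}).\tag{5.6}$$

By Lemma 1, $\sup\ell_n-\ell_n(\theta)=o(\log n)$, and any candidate not containing $\theta$ has $\sup_{\Theta_m}\ell_n\le\ell_n(\theta)-cn^2$. Every remaining candidate other than $\Theta_*$ has $k_m\ge2$. So BIC selects $\Theta_*$.

Integrating the bound in Lemma 1 shows that all candidates other than $\Theta_*$ satisfy
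$$B_m\le\ell_n(\theta)-(2-o(1))\log n.$$

For a lower bound on $B_*$, parametrize $\Theta_*$ by its coupling $\beta'$. Uniformly in the boundary condition and in $\beta'$ near $\beta$, we have $\log Z_n=n^2F(\beta')+O(n)$. The pressure $F$ is smooth near $\beta$ (Onsager, 1944). By Lemma 2, the corresponding statistic of the data is $n^2F'(\beta)+o(n\sqrt{\log n})$.

Hence $\ell_n\ge\ell_n(\theta)-Cn$ at $\beta'=\beta\pm n^{-1/2}$. By concavity, $\ell_n\ge\ell_n(\theta)-C$ for $|\beta'-\beta|\le n^{-3/2}$. Thus $B_*\ge\ell_n(\theta)-\frac32\log n-C$, and the Bayes rule also selects $\Theta_*$.

*Part (ii).* On a lag-$p$ bond with both ends in $\Lambda_n\setminus\mathcal D$, we have $Y_iY_j=\xi_i\xi_j$. So Lemmas 2 and 3 show that the component of $g_n$ along $\Theta_*$ is $o(n\sqrt{\log n})$, whatever the boundary condition. By Lemma 1,
$$\max(Q_*,B_*)\le\sup_{\Theta_*}\ell_n\le\ell_n(\theta)+o(\log n).\tag{5.7}$$

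Now work under $\gamma_n(\cdot\mid\tilde X)$ with the coupling of Lemma 3, and put $u=w^{1/3}$. The spins of $\xi$ in a block are independent with mean $m^*$, so
$$E[V(\zeta\xi)\mid\zeta]=m^{*2}G(\zeta).$$
Split the blocks into $O(u^2)$ classes, each consisting of $O(n^2/u^2)$ blocks at mutual distances at least $u$. Apply (5.3) to each class with $y=n$, and use $V(Y)=V(\zeta\xi)+O(|\mathcal D|)$. This gives
$$|V(Y)-m^{*2}G(\zeta)|\le Cnu^2$$
except with probability $e^{-cu}$. Since $u^2=o(w)$, Lemma 5 implies
$$\gamma_n(V\le cnw\mid\tilde X)\le e^{-cu}.$$

Let $t=1/(nL)$. By the Cauchy–Schwarz inequality and Lemma 6,
$$Ee^{-tV(Y)}\le e^{-cw/L}+Ce^{-cu/2}.$$
For the data, Lemma 2 gives $tV(X)\to0$. Therefore, by (3.2),
$$\ell_n(\theta-tv)-\ell_n(\theta)=-tV(X)-\log Ee^{-tV(Y)}+O(tn)\ge cn^{1/120}.$$

The point $\theta-tv$ lies in every $\Theta_m\supseteq\Theta_\dagger$. Moreover $\|\nabla\ell_n\|\le Cn^2$, so $\ell_n$ varies by $O(1)$ on the ball of radius $n^{-2}$ about it. Both $Q_m$ and $B_m$ are thus at least $\ell_n(\theta)+cn^{1/120}-C\log n$. Comparison with (5.7) proves (ii). ∎

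**Proof of Theorem 2.** Lemmas 2 and 3 and the second assertion of Lemma 4 give (5.6) along all $n$. The rest of the proof of Theorem 1(i) applies unchanged. ∎
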